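\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp bound on the number of iterations in sparse recovery\\ from the hardness of decoding random linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) selects several indices at a time in order to finish sooner. Yet the sharp restricted isometry condition of Chen and Ge guarantees only one correct index per iteration. We show that a substantially better guarantee, for any arithmetic algorithm, would give a new decoder for random linear codes. Let an algorithm perform polynomially many arithmetic operations on $A$ and $y=Ax$, with $R$ rounds of comparisons. If it recovers every $K$-sparse real signal for a set of $m\times n$ matrices of positive measure, then circuits of polynomial size correct $\lfloor K/(4R+4)\rfloor$ errors in random codes of length $n$ with $m$ parity checks over large prime fields. Hence, unless such circuits can go beyond the range of Prange's decoder of 1962,
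\[
R=\Omega\left(\frac{K\log(n/m)}{\log n}\right).
\]
Under this hypothesis the $K$ iterations of gOMP are optimal up to a constant factor whenever $n\geq m^{1+\varepsilon}$. The bound is sharp for the other ratios $n/m\geq2$ as well: we give a pursuit algorithm of polynomial cost that attains it for Gaussian matrices.
\end{abstract}

\section{Introduction}

Compressive sensing seeks to reconstruct a $K$-sparse signal $x\in\R^n$, that is, a vector with at most $K$ nonzero entries, from measurements
\[
y=Ax,
\]
where $A\in\R^{m\times n}$ and $m<n$. The problem is NP-hard in general. It becomes tractable when $A$ has a small restricted isometry constant (RIC) \cite{CT}. The RIC of order $k$ is the least $\delta_k\geq0$ for which
\[
(1-\delta_k)\|u\|_2^2\leq\|Au\|_2^2\leq(1+\delta_k)\|u\|_2^2
\]
holds for every $k$-sparse vector $u$.

Orthogonal matching pursuit (OMP) repeatedly selects the column most correlated with the residual and solves a least squares problem on the selected columns. Mo \cite{Mo} proved that it succeeds in $K$ iterations if $\delta_{K+1}<1/\sqrt{K+1}$. To save iterations, the gOMP algorithm of Wang, Kwon and Shim \cite{WKS} selects $N$ columns at a time. Chen and Ge \cite{CG} showed that if
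\begin{equation}\label{ric}
\delta_{NK+1}<\frac{1}{\sqrt{K/N+1}},
\end{equation}
then every iteration selects at least one correct index, and that this can fail in the case of equality. The same sufficient condition was obtained by Wen, Zhou, Li and Tang \cite{WZLT}.

The resulting guarantee is still $K$ iterations, whatever the value of $N$. The known bounds that hold for every signal under a fixed RIC are also of order $K$. They include $30K$ and $\lceil2.8K\rceil$ iterations for OMP \cite{Zhang,WS}, $\max\{K,\lfloor8K/N\rfloor\}$ for gOMP \cite{WKLS}, and $O(K)$ for hard thresholding pursuit \cite{BFH}. Smaller bounds depend on the magnitudes of the entries. Xu \cite{Xu} obtained $O(K/N)$ iterations for slowly decaying signals and a range of $N$, and CoSaMP needs a number of iterations logarithmic in the dynamic range \cite{NT}.

These algorithms are slow on rapidly decaying signals because the largest missing entry hides all the others in the correlations. This need not be an obstacle for other algorithms. When $A$ is a Vandermonde matrix, Prony's method finds the whole support at once by evaluating determinants, regardless of the magnitudes. So one may ask whether some other algebraic computation with $A$ and $y$ finds many correct indices per iteration for a typical matrix satisfying \eqref{ric}.

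In this paper we answer this question under a hardness hypothesis from coding theory. We allow any algorithm built from the four arithmetic operations and comparisons. It has full access to $A$, and it may test polynomials of arbitrarily high degree. A \emph{round} is a batch of simultaneous comparisons, so an iteration of gOMP is one round. Our main result, Theorem~\ref{reduction}, is an unconditional reduction: an algorithm of polynomial cost with $R$ rounds yields a decoder of polynomial size for
\[
r=\left\lfloor\frac{K}{4R+4}\right\rfloor
\]
errors in a random linear code with an $m\times n$ parity-check matrix over a large prime field.

Prange's decoder \cite{Prange} corrects $r=O(\log n/\log(n/m))$ errors in polynomial time. To our knowledge no polynomial decoder goes beyond this range, and the hardness of the problem is a common assumption in cryptography \cite{IPS,BCGI,JLS}. If the range cannot be exceeded, then the number of correct indices that can be guaranteed per round is
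\begin{equation}\label{rate}
O\left(\frac{\log n}{\log(n/m)}\right).
\end{equation}
This is a constant when $n\geq m^{1+\varepsilon}$, so the guarantee of Chen and Ge then has the best possible order. We also show that \eqref{rate} is attained for Gaussian matrices by the algorithm in Table~1. In particular, when $n/m$ is bounded and $n\leq K^{O(1)}$, the right number of rounds is of order $K/\log K$.

\begin{center}
TABLE 1\\ The covering pursuit algorithm\\[4pt]
\begin{tabular}{lp{0.76\textwidth}}
\hline
\textbf{Input} & $A$, $y$, sparsity $K$, and positive integers $k,\ell$ with $\max\{K,2\ell\}\leq k\leq n/4$.\\
\textbf{Initialize} & $\Lambda^0=\varnothing$, $u^0=0$. Cut $\{1,\dots,n\}$ into blocks of size $\lfloor k/(2\ell)\rfloor$, the last possibly smaller. Let $\mathcal B$ consist of all unions of $2\ell$ blocks.\\
\hline
\textbf{For} & $t=0,1,\dots,\lfloor2K/\ell\rfloor$:\\
& (Estimation) For each $B\in\mathcal B$, let $v_B$ minimize $\|y-Av\|_2$ over $\supp(v)\subseteq\Lambda^t\cup B$.\\
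& (Selection) Let $v$ be a vector $v_B$ with the smallest residual.\\
& (Identification) Let $\Lambda^{t+1}$ index the $K$ entries of $g=v+A'(y-Av)$ that are largest in magnitude. Let $u^{t+1}$ equal $g$ on $\Lambda^{t+1}$ and $0$ elsewhere.\\
\textbf{Output} & The last iterate.\\
\hline
\end{tabular}
\end{center}

The lower bound concerns exact recovery of all real signals, which is the setting of \eqref{ric}. Its hard signals have an extremely large dynamic range. It does not apply to inputs of bounded precision, or to algorithms that use further primitives such as root extraction or access to bits.

Our model combines algebraic computation trees \cite{BO} with the rounds of Valiant's comparison model \cite{Val}, and it is close to Mulmuley's parallel model without bit operations \cite{Mul}. The lower bounds in \cite{BO,Mul} use the degrees of the tests, which here may be exponential. We use instead the device of multiplying the tests along a computation path, as in \cite{SS}, and the principle that a pseudorandom set cannot satisfy an easily computed equation \cite{FSV,GKSS}. The new point is that finding many support indices in one round forces such an equation for sparse measurements. Being a polynomial identity, the equation remains valid over finite fields, where no isometry property is available. Lower bounds for adaptively chosen measurements \cite{PW} address a different question, since our measurements are fixed.

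Section~\ref{prelim} defines the model, states the coding hypotheses and proves four lemmas. Section~\ref{main} contains the lower bound and the results on its sharpness.

\section{Notations and preliminaries}\label{prelim}

We write $[n]=\{1,\dots,n\}$, and $e_j$ for the $j$-th coordinate vector. The transpose of $A$ is $A'$ and its $j$-th column is $A_j$. The restrictions to an index set $S$ are $A_S$ and $x_S$. Logarithms are natural.

An \emph{algorithm} for given $m,n$ is a finite rooted tree. Each vertex carries a list of additions, subtractions, multiplications and divisions. The operands are the constant $1$, the entries of $A$ and $y$, and the results of earlier operations on the path from the root. At an internal vertex the algorithm executes the list, reads the signs in $\{-,0,+\}$ of all inputs and results so far, and moves to a child determined by these signs. This is one \emph{round}. A leaf returns either a fixed subset of $[n]$ or a vector of computed values. A division by zero aborts the run, which then returns the empty set.

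The number of rounds is the depth of the tree. The \emph{cost} is $mn+m$ plus the largest number of operations on a path. The rule for choosing a child is unrestricted, so all discrete computation is free. A randomized algorithm is a probability distribution on trees obeying the same bounds on rounds and cost.

\begin{rem}
One round can sort $n$ numbers by magnitude, by testing all differences of their squares. A least squares problem of full column rank needs no comparison, since elimination on a positive definite matrix needs no pivoting. Thus under \eqref{ric} gOMP has polynomial cost and at most $K$ rounds.
\end{rem}

Let $X$ be an $m\times n$ matrix of indeterminates, and let $w$ be a vector of $m$ indeterminates. The \emph{complexity} of $P\in\Z[X,w]$ is the least number of additions, subtractions and multiplications needed to compute it from $1$ and the indeterminates. There are finitely many polynomials of complexity at most $s$. By induction on $s$, each of them satisfies
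\begin{equation}\label{size}
\deg P\leq2^s,\qquad \|P\|_1\leq2^{2^s},
\end{equation}
where $\|P\|_1$ is the sum of the absolute values of the coefficients.

We say that $P$ \emph{vanishes on} $S\subseteq[n]$ if $P(X,X_Sz)$ is the zero polynomial in $X$ and $z$. It then vanishes on every subset of $S$. A product vanishes on $S$ if and only if one of its factors does. An \emph{equation of order $r$} is a nonzero polynomial that vanishes on every set of size $r$. For $r<m$, an example is
\begin{equation}\label{minors}
\prod_{|S|=r}\det\big(\text{the first $r+1$ rows of }[X_S\ \ w]\big),
\end{equation}
but this expression has $\binom nr$ factors.

We next describe the decoding problem. Let $D(m,n,r)$ be the least size of a randomized Boolean circuit with the following property for some $b\geq n$. For at least half of the $b$-bit primes $p$ and for every $r$-sparse $z\in\F_p^n$, the circuit returns $z$ from $(p,H,Hz)$ with probability at least $1/2$, where $H\in\F_p^{m\times n}$ is uniformly random. Prange's decoder tries random sets of $m$ columns until one of them contains the support. For $r\leq m/2$ it gives
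\[
D(m,n,r)\leq(2n/m)^r\,n^{O(1)}.
\]
We consider two hypotheses, both as $m\to\infty$.

\medskip\noindent
\textbf{Hypothesis A.} If $2m\leq n\leq m^{O(1)}$, $r\leq m/2$ and $r\log(n/m)/\log n\to\infty$, then $D(m,n,r)$ grows faster than every power of $n$.

\medskip\noindent
\textbf{Hypothesis B}$_\gamma$ $(0<\gamma<1)$\textbf{.} $D(m,2m,\lceil m^\gamma\rceil)$ grows faster than every power of $m$.

\medskip
Hypothesis A says that the polynomial range of Prange's decoder cannot be exceeded. Hypothesis B$_\gamma$ is much weaker. It is a search form of the assumption known as learning parity with noise over large fields \cite{IPS,BCGI,JLS}. The hypotheses are used only where they are named.

The first lemma attaches a single polynomial to a round.

\begin{lem}\label{tests}
Consider a deterministic algorithm of cost at most $W$. To each internal vertex $v$ one can attach a list of nonzero polynomials, called its factors, with product $P_v$, such that:
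\begin{itemize}
\item[(i)] $P_v$ and each factor have complexity at most $6W$;
\item[(ii)] if the run on $(A,y)$ reaches $v$ and $P_v(A,y)\neq0$, then the outcome of the round depends only on the signs of the factors at $(A,y)$.
\end{itemize}
\end{lem}

\begin{proof}
A vertex that divides by the zero rational function always aborts, so we may regard it as a leaf. Represent every value available at $v$ by a numerator and a denominator, using the usual rules for fractions without cancellation. Each operation of the algorithm takes at most four operations on polynomials, and all denominators are nonzero polynomials.

Take as factors all these numerators and denominators, except those that are zero polynomials. There are at most $2W$ of them, which gives (i). If no factor is zero at $(A,y)$, then no division by zero occurs, and each value is the quotient of its numerator and denominator at $(A,y)$. This gives (ii).
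\end{proof}

The second lemma turns vanishing on a small fraction of the supports into vanishing on all of them.

\begin{lem}\label{amplify}
Let $1\leq r\leq n$ and $0<\eta\leq1$. Suppose that $P\neq0$ has complexity at most $s$ and vanishes on a fraction at least $\eta$ of the $r$-subsets of $[n]$. Then there is an equation of order $r$ of complexity at most $(s+1)\lceil\eta^{-1}r\log n\rceil$.
\end{lem}

\begin{proof}
For a permutation $\pi$ of $[n]$, put $P^\pi(X,w)=P(X_{\pi(1)},\dots,X_{\pi(n)},w)$. This polynomial is nonzero, and it vanishes on $S$ exactly when $P$ vanishes on $\pi^{-1}(S)$. Multiply the polynomials $P^\pi$ for $M=\lceil\eta^{-1}r\log n\rceil$ independent uniform permutations. The probability that the product fails to vanish on some $r$-set is at most
\[
\binom nr(1-\eta)^M<n^re^{-\eta M}\leq1.
\]
Hence some choice of the permutations gives an equation of order $r$.
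\end{proof}

The third lemma provides the magnitudes of the hard signals. For a polynomial $f$ in $z_1,\dots,z_K$, put $f^{[k]}(z)=f(z_1,\dots,z_k,0,\dots,0)$.

\begin{lem}\label{signs}
Let $f$ be a real polynomial of degree less than an integer $d\geq2$, and suppose that $f^{[k]}\neq0$. Put $\xi=(\tau^d,\tau^{d^2},\dots,\tau^{d^K})$. For all sufficiently small $\tau>0$, the numbers $f(\xi)$ and $f^{[k]}(\xi)$ are nonzero and have the same sign.
\end{lem}

\begin{proof}
A monomial $\prod z_i^{a_i}$ of $f$ becomes $\tau^{\sum a_id^i}$. These exponents are distinct, because $0\leq a_i<d$. The exponent is less than $d^{k+1}$ exactly when the monomial involves only $z_1,\dots,z_k$. Hence $f(\xi)$ and $f^{[k]}(\xi)$, as polynomials in $\tau$, have the same nonzero term of lowest order.
\end{proof}

The last lemma turns an equation into a decoder.

\begin{lem}\label{decode}
Suppose that an equation of order $r$ has complexity at most $s$, where $s\geq mn$ is an integer. Then $D(m,n_1,r_1)\leq s^{O(1)}$ for all $n_1\leq n$ and $r_1\leq\min\{r,n_1\}$.
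\end{lem}

\begin{proof}
Let $Q$ be the equation and put $b=4s$. By \eqref{size}, a nonzero coefficient of $Q$ has at most $2^s$ prime divisors. There are at least $2^{2s}$ primes with $b$ bits, so $Q$ is nonzero modulo at least half of them. Let $p$ be such a prime.

Append uniformly random columns to $H$ until it has $n+1$ columns, and append zeros to $z$. This does not change $Hz$. Let $H^{(j)}$ be $H$ with its $j$-th column deleted, and compute
\[
q_j=Q(H^{(j)},Hz)\in\F_p,\qquad j=1,\dots,n+1.
\]
If $z_j=0$, then $Hz$ is a combination of at most $r$ columns of $H^{(j)}$. The identities $Q(X,X_Sz)=0$ hold over $\Z$, so $q_j=0$.

If $z_j\neq0$, then the deleted column makes $(H^{(j)},Hz)$ uniform in $\F_p^{m\times n}\times\F_p^m$. By the Schwartz--Zippel lemma \cite{Sch}, a nonzero polynomial of degree at most $2^s$ is zero at such a point with probability at most $2^s/p$. Therefore
\[
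\supp(z)=\{j:q_j\neq0\}
\]
with probability at least $1-r2^s/p\geq15/16$.

On this event the columns indexed by $\supp(z)$ are independent. Otherwise $Hz$ could be written without one of them, and the corresponding $q_j$ would be zero. So Gaussian elimination gives $z$. All these steps have Boolean circuits of size $s^{O(1)}$, and the random columns can be sampled with negligible error.
\end{proof}

\section{Main results}\label{main}

\subsection{The lower bound}

We first bound the progress made in each round. The algorithm is allowed to return a list that contains wrong indices, as gOMP does.

\begin{thm}\label{progress}
Let $1\leq r\leq K\leq n$ and $n\geq3$. Suppose that no equation of order $r$ has complexity at most $14WK^3\log n$. Then for every $A\in\R^{m\times n}$ outside a proper algebraic subset there are numbers $\xi_1>\dots>\xi_K>0$ with the following property.

Let $(j_1,\dots,j_K)$ be a uniformly random sequence of distinct indices, and put $x=\sum_i\xi_ie_{j_i}$. If an algorithm of cost at most $W$ with $R$ rounds returns a set $\Lambda$ of at most $L$ indices from $(A,Ax)$, then
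\begin{equation}\label{count}
\mathbb E\,|\Lambda\cap\supp(x)|\leq rR+\frac{KL}{n}+1.
\end{equation}
The algorithm may be randomized, and it may be chosen with knowledge of $A$ and $\xi$.
\end{thm}

\begin{rem}
A list of $L$ indices chosen without looking at $y$ contains $KL/n$ correct ones on average. So \eqref{count} says that each round contributes at most $r$ correct indices.
\end{rem}

\begin{proof}
\emph{Step 1: the matrix and the magnitudes.} Let $\mathcal P$ be the finite set of polynomials of complexity at most $6W$. For each $P\in\mathcal P$ and each set $S$ on which $P$ does not vanish, regard $P(X,X_Sz)$ as a polynomial in $z$ and choose one nonzero coefficient $c_{P,S}(X)$. We exclude the matrices at which the product of all the $c_{P,S}$ is zero. For any other matrix $A$ and any $P\in\mathcal P$,
\begin{equation}\label{generic}
P\text{ does not vanish on }S\quad\Longrightarrow\quad P(A,A_Sz)\text{ is a nonzero polynomial in }z.
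\end{equation}

Put $d=2^{6W}+1$. Choose $\tau\in(0,1)$ so small that the conclusion of Lemma~\ref{signs} holds for each of the finitely many polynomials
\[
f(z)=P\Big(A,\sum_{i=1}^Kz_iA_{j_i}\Big),\qquad P\in\mathcal P,\quad j_1,\dots,j_K\text{ distinct},
\]
and for each $k$ with $f^{[k]}\neq0$. Let $\xi_i=\tau^{d^i}$. Since $f^{[k]}$ does not involve $j_{k+1},\dots,j_K$, we obtain from \eqref{generic} the following fact.

\begin{itemize}
\item[$(*)$] If $P\in\mathcal P$ does not vanish on $\{j_1,\dots,j_k\}$, then $P(A,Ax)$ is nonzero, and its sign is determined by $P$ and $(j_1,\dots,j_k)$.
\end{itemize}

\emph{Step 2: predicting the run.} By averaging, it is enough to treat a deterministic algorithm. We may assume $rR<K$, since \eqref{count} is trivial otherwise. Put $S_t=\{j_1,\dots,j_{rt}\}$. We define vertices $v_0,\dots,v_R$ such that $v_t$ depends only on $(j_1,\dots,j_{rt})$.

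Let $v_0$ be the root. Given $v_t$, there are three cases.
\begin{itemize}
\item If $v_t$ is a leaf, put $v_{t+1}=v_t$.
\item If $v_t$ is internal and $P_{v_t}$ vanishes on $S_{t+1}$, call the step \emph{exceptional}. Let $v_{t+1}$ be an artificial leaf labelled $\varnothing$.
\item Otherwise no factor of $P_{v_t}$ vanishes on $S_{t+1}$. By $(*)$, all factors have nonzero signs at $(A,Ax)$, and these signs are determined by $(j_1,\dots,j_{r(t+1)})$. Let $v_{t+1}$ be the child that they select according to Lemma~\ref{tests}.
\end{itemize}
If no step is exceptional, then the actual run follows these vertices to the leaf $v_R$.

\emph{Step 3: exceptional steps are rare.} Every nonzero $P\in\mathcal P$ vanishes on a fraction less than $K^{-2}$ of the $r$-subsets of $[n]$. Otherwise Lemma~\ref{amplify} would give an equation of order $r$ of complexity at most
\[
(6W+1)\lceil K^2r\log n\rceil\leq14WK^3\log n.
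\]

Condition on $(j_1,\dots,j_{rt})$. This fixes $v_t$, and $S_{t+1}\setminus S_t$ is a uniform $r$-subset of $[n]\setminus S_t$. We can generate that subset by drawing a uniform $r$-subset $S$ of $[n]$ and completing $S\setminus S_t$ at random to $r$ elements outside $S_t$. By symmetry, the result is uniform. Now $S\subseteq S_{t+1}$, so if $P_{v_t}$ vanishes on $S_{t+1}$, it vanishes on $S$. Hence each step is exceptional with probability less than $K^{-2}$. Some step is exceptional with probability at most $R/K^2\leq1/K$.

\emph{Step 4: counting correct indices.} Let $\Lambda^*$ be the label of $v_R$. It has at most $L$ elements and depends only on the first $rR$ indices. Given those indices, each later one is uniform on $[n]\setminus S_R$. Therefore
\[
\mathbb E\,|\Lambda^*\cap\supp(x)|\leq rR+(K-rR)\frac{L}{n-rR}\leq rR+\frac{KL}{n}.
\]
We have $\Lambda\subseteq\Lambda^*$ unless some step is exceptional. That event contributes at most $K\cdot(1/K)=1$ to the expectation, which proves \eqref{count}.
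\end{proof}

We say that an algorithm \emph{recovers $K$-sparse signals for $A$} if, for every $K$-sparse $x$, it returns $x$ from $(A,Ax)$ with probability at least $1/2$. Combining Theorem~\ref{progress} with Lemma~\ref{decode} gives the main result.

\begin{thm}\label{reduction}
Let $K\geq9$, $n\geq8K$ and $r=\lfloor K/(4R+4)\rfloor\geq1$. Suppose that for each $A$ in a subset of $\R^{m\times n}$ of positive measure, some algorithm of cost at most $W$ with $R$ rounds recovers $K$-sparse signals for $A$. Then there is an equation of order $r$ of complexity at most $14WK^3\log n$. Consequently
\begin{equation}\label{decoder}
D(m,n_1,r_1)\leq W^{C}\qquad\text{for all }n_1\leq n,\ r_1\leq\min\{r,n_1\},
\end{equation}
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
Suppose that there is no such equation. A proper algebraic subset has measure zero, so Theorem~\ref{progress} applies to one of the given matrices $A$.

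Add to its algorithm one round that reads the signs of the output vector. Return the support of that vector if it has at most $K$ elements, and the empty set otherwise. For the random signal of Theorem~\ref{progress}, this set contains at least $K/2$ correct indices on average. By \eqref{count} with $L=K$,
\[
\frac K2\leq r(R+1)+\frac{K^2}{n}+1\leq\frac K4+\frac K8+1,
\]
which is false for $K\geq9$. So the equation exists. Since $W\geq mn\geq K$, Lemma~\ref{decode} gives \eqref{decoder}.
\end{proof}

The noiseless result of \cite{CG} does not use any normalization of the columns, but that paper assumes throughout that they have unit length. The reduction also holds in this class.

\begin{thm}\label{unit}
Let $m\geq2$, and let $\mathcal S$ be the product of $n$ unit spheres in $\R^m$. The conclusion \eqref{decoder} remains true if the set of matrices in Theorem~\ref{reduction} has positive measure in $\mathcal S$.
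\end{thm}

\begin{proof}
In Lemmas~\ref{tests} and~\ref{amplify} and Theorem~\ref{progress}, regard a polynomial as zero if it is zero whenever $X\in\mathcal S$. The set $\mathcal S$ is a connected real analytic manifold and is invariant under permutations of the columns. So products of nonzero polynomials are still nonzero, their zero sets have measure zero, and the same proofs apply. With $s=\lceil14WK^3\log n\rceil$, we obtain $Q\in\Z[X,w]$ of complexity at most $s$ that is not identically zero on $\mathcal S\times\R^m$ and satisfies $Q(X,X_Sz)=0$ for $X\in\mathcal S$ and $|S|=r$.

Divide $Q(X,X_Sz)$ by the polynomials $X_j'X_j-1$, which are monic in $X_{1j}$. The remainder has integer coefficients and degree at most one in each $X_{1j}$, and it is zero on $\mathcal S$. When the other entries of $X$ are small, each $X_{1j}$ independently takes two distinct values on $\mathcal S$. Hence the remainder is the zero polynomial. It follows that $Q(X,X_Sz)=0$ over any field, as long as $X_j'X_j=1$ for all $j$.

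In the decoder of Lemma~\ref{decode}, we therefore replace each column $H_j$ by $\nu_jH_j$ in the first argument of $Q$, where $\nu_j\in\F_{p^2}$ and $\nu_j^2H_j'H_j=1$. This is possible unless $H_j'H_j=0$, which has probability at most $2/p$, and it takes randomized polynomial time. As before, $z_j=0$ implies $q_j=0$.

For the other implication, consider
\[
\prod_{\sigma\in\{\pm1\}^n}Q(\sigma_1\nu_1X_1,\dots,\sigma_n\nu_nX_n,w)
\]
with indeterminates $\nu_j$. It is even in each $\nu_j$. Substitute $\nu_j^2=1/X_j'X_j$ and multiply by $\prod_j(X_j'X_j)^{2^{n+s}}$ to obtain a polynomial $Q^*\in\Z[X,w]$. It is nonzero, because on $\mathcal S\times\R^m$ it is a product of nonzero analytic functions. By \eqref{size}, both $\deg Q^*$ and $\log\|Q^*\|_1$ are at most $2^{O(s)}$. Moreover $Q^*(H^{(j)},Hz)\neq0$ implies $q_j\neq0$, whichever square roots were chosen. The estimates of Lemma~\ref{decode}, applied to $Q^*$ with $b$ a sufficiently large constant multiple of $s$, complete the proof.
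\end{proof}

The coding hypotheses now give the lower bound on the number of rounds.

\begin{thm}\label{lower}
Let $m\to\infty$, with $K\leq m$ and $\max\{2m,8K\}\leq n\leq m^{O(1)}$. Suppose that algorithms of cost $n^{O(1)}$ with $R$ rounds recover $K$-sparse signals for a set of matrices of positive measure in $\R^{m\times n}$ or in $\mathcal S$.
\begin{itemize}
\item[(i)] Under Hypothesis A, there is a constant $c>0$ such that
\[
R+1\geq c\,\frac{K\log(n/m)}{\log n}.
\]
\item[(ii)] Under Hypothesis B$_\gamma$, we have $R+1>K/(4\lceil m^\gamma\rceil)$ for all large $m$.
\end{itemize}
\end{thm}

\begin{proof}
Put $r=\lfloor K/(4R+4)\rfloor\leq m/4$. If (i) fails, then $r\log(n/m)/\log n\to\infty$ along a subsequence. In particular $r$ and $K$ tend to infinity along it. Then \eqref{decoder} gives $D(m,n,r)\leq n^{O(1)}$, contrary to Hypothesis~A.

If (ii) fails, then $r\geq\lceil m^\gamma\rceil$ for infinitely many $m$. For these $m$, \eqref{decoder} gives $D(m,2m,\lceil m^\gamma\rceil)\leq m^{O(1)}$, contrary to Hypothesis~B$_\gamma$.
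\end{proof}

\begin{rem}
The matrices satisfying \eqref{ric} form an open set, which has positive measure whenever it is nonempty. For $m^{1+\varepsilon}\leq n\leq m^{O(1)}$, part (i) shows that every algorithm of polynomial cost needs $\Omega(K)$ rounds on this class, while gOMP needs at most $K$. Requiring a smaller positive bound on the RIC does not change this conclusion. If only the hypotheses B$_\gamma$ are assumed, for all $\gamma$, part (ii) still gives $K^{1-o(1)}$ rounds when $n\leq K^{O(1)}$.
\end{rem}

\begin{rem}
Some matrices have to be excluded. To a matrix satisfying \eqref{ric}, append the $2K$ rows $(\epsilon j^i)_{j\in[n]}$, $0\leq i<2K$. For small $\epsilon>0$ the condition still holds, but Prony's method now finds the support in two rounds. The first round tests Hankel determinants to find the sparsity, and the second tests the locator polynomial at $1,\dots,n$.
\end{rem}

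\subsection{Sharpness}

We now show that the order in Theorem~\ref{lower}(i) is attained. The algorithm in Table~1 follows Prange in trying many large sets of columns, and then applies one step of iterative hard thresholding \cite{BD}.

\begin{thm}\label{upper}
Let $\max\{K,2\ell\}\leq k\leq n/4$, and suppose that $\delta_{4k}\leq1/5$. Then covering pursuit recovers every $K$-sparse signal. It has at most $4K/\ell+2$ rounds and cost at most $(7n/k)^{4\ell}n^{O(1)}$.
\end{thm}

\begin{proof}
Since $\lfloor k/(2\ell)\rfloor\geq k/(4\ell)$, there are at most $5\ell n/k$ blocks. Hence
\[
|\mathcal B|\leq\Big(\frac{5en}{2k}\Big)^{2\ell}\leq\Big(\frac{7n}{k}\Big)^{2\ell}.
\]
Each $B\in\mathcal B$ has at most $k$ elements, and every set of at most $2\ell$ indices lies in some $B$. The selection step takes one round, in which all pairs of squared residuals are compared. The identification step takes another. This gives the bounds on rounds and cost, and it remains to prove recovery.

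\emph{Step 1: one iteration.} Put $T=\supp(x)$ and $U=T\setminus\Lambda^t$. For any $B\in\mathcal B$, the restriction of $x$ to $\Lambda^t\cup B$ is admissible in the estimation step. The vector $x-v$ is $3k$-sparse, so
\[
\sqrt{4/5}\,\|x-v\|_2\leq\|y-Av\|_2\leq\|y-Av_B\|_2\leq\sqrt{6/5}\,\|x_{U\setminus B}\|_2.
\]
Let $\Omega=T\cup\Lambda^{t+1}$. On $\Omega$, the vector $u^{t+1}$ is at least as close to $g$ as $x$ is. Also $g-x=(I-A'A)(v-x)$ and $|\Omega\cup\supp(v)|\leq4k$. Therefore
\[
\|u^{t+1}-x\|_2\leq2\|(g-x)_\Omega\|_2\leq\tfrac25\|v-x\|_2.
\]
Since $\frac25\sqrt{3/2}<\frac12$, we obtain
\begin{equation}\label{step}
\|u^{t+1}-x\|_2\leq\frac12\min_{B\in\mathcal B}\|x_{U\setminus B}\|_2.
\end{equation}
In particular, once an iterate equals $x$, all later ones do.

\emph{Step 2: a bound for the error.} Assume $x\neq0$. Let $a_1\geq a_2\geq\cdots$ be the magnitudes of its entries, followed by zeros. Put
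\[
\sigma_j=\Big(\sum_{i>j}a_i^2\Big)^{1/2},\qquad \kappa(\lambda)=|\{i:a_i>\lambda\}|.
\]
Define $\lambda_0=\|x\|_2/\sqrt\ell$ and, as long as $\lambda_t>0$,
\[
\lambda_{t+1}=\frac12\min\Big\{\lambda_t,\ \frac{\sigma_{\kappa(\lambda_t)+\ell}}{\sqrt\ell}\Big\}.
\]
We claim that $\|u^t-x\|_2\leq\sqrt\ell\,\lambda_t$. This is clear for $t=0$. If it holds for $t$, then $\|x_U\|_2\leq\sqrt\ell\,\lambda_t$. So $U$ contains the indices of at most $\ell$ of the $\kappa(\lambda_t)$ largest entries. Some $B\in\mathcal B$ contains these indices together with those of the next $\ell$ largest entries. For this $B$,
\[
\|x_{U\setminus B}\|_2\leq\min\{\sqrt\ell\,\lambda_t,\ \sigma_{\kappa(\lambda_t)+\ell}\},
\]
and \eqref{step} gives the claim for $t+1$.

\emph{Step 3: termination.} For $\lambda>0$ let
\[
\Psi(\lambda)=\kappa(\lambda)+\sum_i\min\{1,a_i^2/\lambda^2\}.
\]
Each term is nonincreasing in $\lambda$, and $0\leq\Psi\leq2K$. Suppose that $\lambda_{t+1}>0$, and put $j=\kappa(\lambda_t)+\ell$. If $a_j>\lambda_{t+1}$, then $\kappa(\lambda_{t+1})\geq\kappa(\lambda_t)+\ell$. Otherwise $a_i\leq\lambda_{t+1}$ for all $i>j$, and the corresponding terms of the sum increase in total by
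\[
\sigma_j^2\big(\lambda_{t+1}^{-2}-\lambda_t^{-2}\big)\geq\frac{3\sigma_j^2}{4\lambda_{t+1}^2}\geq3\ell.
\]
In both cases $\Psi(\lambda_{t+1})\geq\Psi(\lambda_t)+\ell$. Hence $\lambda_t=0$ for some $t\leq\lfloor2K/\ell\rfloor+1$, and then $u^t=x$.
\end{proof}

For Gaussian matrices we use the following standard fact \cite{BDDW}. There are absolute constants $c_0\in(0,1/4]$ and $c_1>0$ such that, for $k=\lfloor c_0m/\log(en/m)\rfloor$, a matrix with independent $N(0,1/m)$ entries satisfies $\delta_{4k}\leq1/5$ with probability at least $1-2e^{-c_1m}$.

\begin{thm}\label{gauss}
Let $K\to\infty$, with $2m\leq n\leq K^{O(1)}$ and $K\leq c_0m/\log(en/m)$. Let $A$ have independent $N(0,1/m)$ entries. There is a deterministic algorithm of polynomial cost with
\[
O\left(\frac{K\log(n/m)}{\log n}\right)
\]
rounds that, with probability tending to one over $A$, recovers every $K$-sparse signal. Under Hypothesis~A, every algorithm of polynomial cost that does so with positive probability needs a number of rounds of at least this order.
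\end{thm}

\begin{proof}
Take $k$ as above and $\ell=\lceil\log n/\log(7n/k)\rceil$. Then $K\leq k\leq n/8$, and $2\ell\leq k$ for large $K$. Since $(7n/k)^\ell\leq7n^2$, the cost in Theorem~\ref{upper} is polynomial. Since $n\geq2m$, we have $\log(7n/k)=O(\log(n/m))$, which gives the stated number of rounds. The last assertion follows from Theorem~\ref{lower}(i).
\end{proof}

Finally, we prove a converse to the reduction: an equation of small complexity gives an algorithm with a single round.

\begin{thm}\label{converse}
Suppose that there is an equation of order $r$ for $m\times n$ matrices with complexity at most $s$, where $s\geq mn$. Then there is an algorithm of cost $O(rns)$ with one round that, for almost every $A\in\R^{(r+1)m\times(n+1)}$, returns the support of every $r$-sparse signal.
\end{thm}

\begin{proof}
Let $Q$ be the equation. Split $A$ into $r+1$ blocks $M_0,\dots,M_r$ of $m$ rows each, and let $M_i^{(j)}$ be $M_i$ without its $j$-th column. The algorithm returns the set of indices $j$ for which
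\[
Q(M_i^{(j)},M_ix)\neq0\quad\text{for some }i.
\]
The vectors $M_ix$ are parts of $y$, so this takes one round and has the stated cost. No index outside $\supp(x)$ is returned.

Fix a set $S$ with $|S|\leq r$ and an index $j\in S$. Consider the semialgebraic set of pairs $(x,A)$ such that $\supp(x)=S$ and $j$ is not returned. For each such $x$, the map $M_i\mapsto(M_i^{(j)},M_ix)$ is a linear bijection. So each block is confined to a proper algebraic set, and the fibre over $x$ has codimension at least $r+1$ in the space of matrices. As $x$ ranges over a set of dimension at most $r$, the set of pairs has smaller dimension than the space of matrices. Its projection to that space therefore has measure zero. A finite union over $S$ and $j$ completes the proof.
\end{proof}

\begin{rem}
Theorems~\ref{reduction} and~\ref{converse} together give an unconditional statement. If $R$ rounds of polynomial cost suffice at sparsity $K$ on a set of matrices of positive measure, then one round suffices at sparsity $r=\lfloor K/(4R+4)\rfloor$ for almost every matrix with $(r+1)m$ rows, with no isometry condition.

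Theorem~\ref{converse} also shows why the lower bound needs a hypothesis. An unconditional proof that one round of polynomial cost is not enough for Gaussian matrices of this size would give a superpolynomial lower bound on the complexity of every equation of order $r$, including \eqref{minors}. No such bound for general arithmetic circuits is known to us.
\end{rem}

\end{document}
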